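# Identifying Inhibitory Neural Circuits from Their Firing Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a neural circuit can be identified from the set of stimuli that make its output cell fire, with no measurement of how strongly it fires. Our model is the retinal motif of Bagherian et al.: one inhibitory layer of ReLU units, a skip connection, and a thresholded output. The answer depends on the rank $r$, the number of stimulus dimensions that the circuit uses. If $r\ge256$, the firing set determines the firing rate of every such circuit up to a gain, and with it every hidden unit that switches while the cell fires. No genericity is assumed, and competing circuits may have any width. The same holds for all $r\ge3$ when there are fewer than $2^{r-2}$ hidden units. It fails in rank five, as a case study on the 24-cell shows. It fails in every rank if the hidden layer is not known to be inhibitory.

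## 1 Introduction

Fine-grained system identification seeks the individual units and synapses of a circuit from its input-output behavior. Bagherian et al. [3] proved that this is possible for a one-hidden-layer ReLU network with a skip connection and nonnegative input weights. Their proof reads each hidden unit off the kink that it leaves in a linear output. The circuits that they use for ganglion cells, however, end in a threshold (their Circuits 3A and 3B, and their push-pull model). Direct excitation competes with inhibition relayed by amacrine cells, and the cell fires when excitation wins.

If the nonlinearity that follows the threshold is unknown, the most robust observation is whether the cell fired. This suggests a question: *does the set of stimuli that make a ganglion cell fire determine the circuit behind it?*

For an inhibitory hidden layer this set is a convex polyhedron, and its boundary bends where hidden units switch. If each bend belonged to just one unit, identification would be easy. But several units can switch along the same bend, and a competing circuit can explain the bends with hyperplanes that the true circuit does not have. Assuming generic weights is unattractive here, since sparse wiring and repeated receptive fields make retinal models highly nongeneric.

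We show that such coincidences really do produce indistinguishable circuits, but only in bounded dimension. From rank 256 on, no choice of weights, biases or width produces one. In smaller ranks, an ambiguous circuit needs exponentially many units. We also show that the sign constraint is necessary, and we conclude with an explicit ambiguous pair.

## 2 Related work

**Identification from real-valued outputs.** Identifiability results go back to Sussmann [23], and Rolnick and Kording [22] recover deep ReLU networks from the boundaries of their linear regions. The symmetries of shallow ReLU networks are now classified [19, 21]. Grillo and Montúfar [11] find open sets of identifiable parameters for almost every deep architecture, and Gegenfurtner et al. [9] analyze three-layer networks. All of these works, like [3], observe function values.

**Identification from labels.** The closest work is hard-label model extraction [7, 8]. Carlini et al. [7] recover deep networks from the bends of a decision boundary, and demonstrate this at scale. Their method assumes a known architecture and, as they note, can fail on degenerate or adversarial weights. Decision boundaries have also been described through zonotopes and tropical geometry [2, 25], without deciding when two networks share one. We treat one hidden layer, but cover all parameter values and competitors of unbounded width. We know of no earlier dimension threshold for identifiability from labels.

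**Obstructions in high dimension.** Our hyperplanes are special cases of the splits of a polytope [14]. Our strategy follows the proofs that compact hyperbolic Coxeter polytopes do not exist in high dimension [20, 24]: local structure forces small-dimensional pieces to be large, while convexity forces them to be small on average. Those proofs count faces of simple or nearly simple polytopes. Our polyhedra need not be of this kind, so we use two other tools. One is the one-inclusion bound from learning theory [12, 13]. The other is a face inequality of Grünbaum–Kalai–Sarkaria type, known for simplicial complexes [1, 15], which we derive for arbitrary cones from Karu's hard Lefschetz theorem [16].

## 3 Problem Statement

A *circuit* is a scalar function on $\mathbb R^{n_0}$ of the form

$$f(x)=W_2\max(0,W_1x+b_1)+W_3x+b_2, \tag{1}$$

with $n_1$ hidden units. The cell's response is $\varphi(f(x))$, where $\varphi$ is unknown and $\varphi(s)>0$ exactly when $s>0$. We observe only the *firing set*

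$$\Omega(f)=\{x:f(x)>0\},$$

which we always assume to be nonempty. We call $\max(0,f)$ the *rate*. The *rank* $r$ is the rank of the matrix formed by the rows of $W_1$ and $W_3$.

**Summary of domain knowledge.** We use three properties:

1. The circuit is *inhibitory* if every entry of $W_2$ is negative, as for amacrine synapses. Then $f$ is concave.
2. It is *reduced* if each hidden preactivation takes both signs on $\Omega(f)$, and no two units switch on the same hyperplane.
3. It has *excitatory inputs* if $W_1\ge0$.

## 4 Theoretical Analysis

The proof of our main result is in Appendix A.

**Theorem 1.** *Let $f$ be an inhibitory circuit of rank $r$. Suppose that either*

*(i) $r\ge256$, or*

*(ii) $r\ge3$ and $n_1<2^{r-2}$.*

*Let $\tilde f$ be an inhibitory circuit of any width with $\Omega(\tilde f)=\Omega(f)$. Then $\max(0,\tilde f)=c\max(0,f)$ for some $c>0$.*

*If both circuits are also reduced and have excitatory inputs, then they have the same width, and there are a permutation matrix $P$ and a positive diagonal matrix $D$ such that*

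$$\tilde W_1=DPW_1,\quad \tilde b_1=DPb_1,\quad \tilde W_2=cW_2P^{-1}D^{-1},\quad \tilde W_3=cW_3,\quad \tilde b_2=cb_2 .$$

The matrices $P$ and $D$ are the symmetries already present in [3, Theorem 1]. Replacing real outputs by one bit per stimulus costs only the gain $c$.

**Discussion of the assumptions.** The first conclusion needs no nondegeneracy condition. The second needs reduced circuits, because a unit that never switches on $\Omega(f)$ acts there as part of the skip connection. Excitatory inputs serve only to tell which side of each hyperplane is active. Condition (ii) covers biologically plausible widths: in rank 20 it allows more than 260,000 hidden units. Condition (i) shows that this exponential bound eventually gives way to no bound at all.

The theorem assumes exact knowledge of the firing set on all of $\mathbb R^{n_0}$, and says nothing about noise or finite samples. The constant 256 is not optimized. By Section 6, the least rank from which identification always succeeds lies between 6 and 256. We do not determine it.

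**Idea of the proof.** Given two circuits with the same firing set, color each threshold hyperplane by the share of its weight that comes from the second circuit. We must show that there is only one color. Call a face of the firing set *mixed* if hyperplanes of two colors contain it.

Concavity forces mixed faces to proliferate. In the 256-dimensional case, each mixed face of dimension 127 lies in an enormous number of mixed faces of dimension 128. A sampling argument shows that the larger faces do not, in a weighted sense, have enough facets to compensate. The larger faces therefore outnumber their facets by more than the hard Lefschetz theorem allows.

**Connection to identifiability in other systems.** Theorem 1 is also a statement about recognizing a shape from one outline. For a zonotope $Z$, the function $f(x)=\min_{z\in Z}\langle z,x\rangle$ is an inhibitory circuit. Its firing set depends only on the cone that $Z$ subtends at the origin. The unit belonging to an edge direction $g$ switches on the firing set exactly when the line $\mathbb Rg$ misses $Z$.

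Hence, in dimension at least 256, a full-dimensional zonotope missed by all these lines is determined, up to scale and among such zonotopes, by its outline from a single viewpoint. Results for general polytopes, such as [18], use a whole sphere of viewpoints.

## 5 Identification always fails without the sign constraint

The experiments in [3] indicate that sign constraints are needed for recovery. For firing sets, we can prove that the constraint on $W_2$ is needed for every circuit.

**Theorem 2.** *For every inhibitory circuit $f$, there is a circuit with output weights of both signs that has the same firing set and whose rate is not a multiple of the rate of $f$. It can be given excitatory inputs if $f$ has them.*

*Proof.* Write $f=\min(u_1,\dots,u_N)$ with each $u_i$ affine. Choose a point $o\in\Omega(f)$ near which $f$ is affine, and an affine function $\ell$ with strictly positive weights and $\ell(o)=0$. Put

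$$E=\sum_{S\subseteq\{1,\dots,N\}}(-1)^{|S|}\max\Big(0,\ \ell+\epsilon\sum_{i\in S}u_i\Big).$$

Pairing $S$ with $S\cup\{i\}$ gives $|E|\le2^{N-1}\epsilon|u_i|$ for each $i$. At every point $f$ equals some $u_i$, so $|E|\le2^{N-1}\epsilon|f|$. For small $\epsilon>0$, the circuit $f+E$ therefore has the same sign as $f$ everywhere, and its new units have positive input weights.

Since every $u_i(o)$ is positive, only the term $S=\emptyset$ has a kink at $o$. Thus $f+E$ is not affine near $o$, whereas $f$ is. ∎

The alternating sum is the classical switching construction from tomography [17].

## 6 Case study on the 24-cell

**Theorem 3.** *There are two reduced inhibitory circuits of rank five, each with 16 hidden units and with $W_1,W_3>0$, that have the same firing set and nonproportional rates. Inhibitory pairs with the same firing set and nonproportional rates also exist in ranks two, three and four.*

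*Proof.* Split the 24 vectors $\pm e_i$ and $\frac12(\pm1,\pm1,\pm1,\pm1)$ in $\mathbb R^4$ into three classes. Class $\mathcal A$ consists of the $\pm e_i$. Classes $\mathcal B$ and $\mathcal C$ consist of the others with an even and an odd number of minus signs, respectively. Each class is an orthonormal basis together with its negatives. Let $\alpha(x),\beta(x),\gamma(x)$ be the maxima of $\langle v,x\rangle$ over the three classes.

The signed half-sums of the basis in $\mathcal A$ are the vectors of $\mathcal B\cup\mathcal C$. Those of the basis in $\mathcal B$ are the vectors of $\mathcal A\cup\mathcal C$. So, for inputs $(x,t)\in\mathbb R^5$,

$$F_1:=t-\tfrac12\sum_{v\in\mathcal A/\pm}|\langle v,x\rangle|=t-\max(\beta,\gamma),\qquad F_2:=t-\tfrac12\sum_{v\in\mathcal B/\pm}|\langle v,x\rangle|=t-\max(\alpha,\gamma).$$

Since $|u|=2\max(0,u)-u$, the following are inhibitory circuits with 16 units:

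$$f=F_1+2F_2-3\sum_{v\in\mathcal B}\max(0,\langle v,x\rangle-t),$$

$$\tilde f=2F_1+F_2-3\sum_{v\in\mathcal A}\max(0,\langle v,x\rangle-t).$$

The circuit $f$ can fire only where $F_1+2F_2>0$. There we claim that the sum over $\mathcal B$ equals $\max(0,-F_1)$. If $F_1>0$, both quantities vanish. Otherwise $F_2>0$. Then $\sum_{\mathcal B/\pm}|\langle v,x\rangle|<2t$, so at most one term of the sum is positive. The sum thus equals $\max(0,\beta-t)$, which is $\max(0,-F_1)$ because $\gamma<t$.

Hence $f=\min(F_1+2F_2,\,4F_1+2F_2)$ on this set, and

$$\Omega(f)=\{F_1+2F_2>0\}\cap\{2F_1+F_2>0\}.$$

Exchanging the roles of $\mathcal A$ and $\mathcal B$ gives the same set for $\tilde f$. Its slice at $t=1$ is a 24-cell with a low pyramid on sixteen of its facets.

At $(v,1)$, the pair $(f,\tilde f)$ equals $(\frac12,1)$ for $v\in\mathcal A$ and $(1,\frac12)$ for $v\in\mathcal B$. So the rates are not proportional. Every threshold hyperplane passes through one of these points or through $(0,1)$, where both circuits equal 3. So both circuits are reduced.

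To arrange the signs, choose $z$ near $(0,1)$ and on no threshold hyperplane. Using $\max(0,u)=\max(0,-u)+u$, orient all units to be active at $z$. At $-z$ they are all silent and both circuits are negative, so both skip connections are positive at $z$. In a basis of five vectors close to $z$, all entries of $W_1$ and $W_3$ are positive.

Finally, restrict both circuits to a subspace of dimension two, three or four that contains $(0,1)$ and $(e_1,1)$. ∎

Each of the two circuits has eight hidden units that the other lacks, yet no record of firing and silence can tell them apart.

## 7 Conclusion

In sufficiently high rank, an inhibitory circuit is determined by where it fires, whatever its weights and width. In low rank it need not be, and without the sign constraint it never is. The main question left open is whether the true threshold is six. A stable version of Theorem 1, for noisy observations of nonnegative stimuli, would be the next step toward experiments.

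## A Appendix: Proof of Theorem 1

We first work near one vertex of the firing set, where the problem is homogeneous. Section A.6 assembles the local statements.

### A.1 Circuit cones

Cones are polyhedral, contain no line, and are full-dimensional in their ambient space. A *ridge* is a face of codimension two. For a cone $C$ of dimension at least two, we use three elementary facts.

- **(E1)** A concave function vanishing on $\partial C$ is either zero or positive throughout the interior. A linear function vanishing on $\partial C$ is zero.
- **(E2)** If distinct hyperplanes $H=\ker\ell_H$ meet the interior, the functions $|\ell_H|$ on $C$ are linearly independent modulo linear functions.
- **(E3)** The linear forms defining three distinct facets are linearly independent. Otherwise one would be a nonnegative combination of the other two.

**Definition.** A *circuit cone* is a cone $C$ of dimension $n\ge2$ together with a nonzero function

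$$F=\ell-\sum_H|\ell_H|$$

on $C$ that vanishes on $\partial C$. Here $\ell$ and the $\ell_H$ are linear, and the hyperplanes $H=\ker\ell_H$ are distinct and meet the interior. We call them *seams*.

A *flat* is an intersection of seams, possibly of none, that meets the interior. Flats of dimension one and two are called *nodes* and *chords*. The *link* $C/T$ of a face $T$ is the image of $C$ modulo $\operatorname{span}T$.

By (E1), $F$ is positive in the interior and there is at least one seam.

**Lemma 1.** *In an $n$-dimensional circuit cone the following hold.*

*(a) No form $\ell_H$ takes both signs on a proper face.*

*(b) If $T$ has codimension at least two, then $C/T$ is a circuit cone. Its seams and flats are the images of those containing $T$. In particular, every ridge lies in a seam.*

*(c) If a subspace $\Pi$ of dimension at least two meets the interior, then $C\cap\Pi$ is a circuit cone. Its seams are the distinct hyperplanes $H\cap\Pi$ of $\Pi$ that meet the interior. If $\Pi$ is a flat, the proper faces of $C\cap\Pi$ are the proper faces of $C$ lying in $\Pi$.*

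*(d) Every flat contains a node. If $p$ is a node in a $k$-dimensional flat, $k\ge2$, then that flat is spanned by $k-1$ chords through $p$.*

*(e) $C$ has at least $2^{n-1}$ facets.*

*Proof.* (a) On a proper face, $\sum|\ell_H|=\ell$ is linear. Each summand is convex, so each is linear. It follows that a seam meets a proper face in a face, and either contains it or misses its relative interior.

(b) Near a relative interior point of $T$, we have $F=\ell'-\sum_{H\supset T}|\ell_H|$ with $\ell'$ linear. Since $F$ vanishes on $T$, so does $\ell'$. This expression therefore descends to $C/T$, where it vanishes on the boundary and is positive inside. A subspace containing $T$ meets the interior of $C$ exactly when its image meets the interior of $C/T$.

(c) Restrict $F$, merge terms with the same kernel, and absorb those that become linear. The proper faces of $C\cap\Pi$ are the intersections of $\Pi$ with proper faces of $C$. For a flat, these are faces of $C$ by (a).

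(d) By (c), a flat of dimension at least two contains a smaller flat. The forms of the seams through $p$ span the dual of the flat modulo $p$. Choose a basis among them and take its coordinate axes.

(e) This is clear for $n=2$. For $n\ge3$, fix a seam $H$. Each facet of $C\cap H$ is a ridge of $C$, and so lies in two facets of $C$. No facet of $C$ contains two such ridges, since it would then lie in $H$. So $C$ has at least twice as many facets as $C\cap H$. ∎

By (c), a chord is spanned by two extreme rays of $C$, which we call its *ends*.

### A.2 Ambiguous cones

A circuit cone is *ambiguous* if it carries a second function

$$G=\ell'-\sum_H\gamma_H|\ell_H|$$

that vanishes on $\partial C$, with real numbers $\gamma_H$ that are not all equal. We call $\gamma_H$ the *color* of $H$. A face or flat is *mixed* if the seams containing it have at least two colors. Faces and flats inside a mixed one are mixed. Localizing $G$ as in Lemma 1(b) shows that the link of a mixed face is ambiguous, with the same colors.

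**Lemma 2.** *Let $C$ be ambiguous, of dimension $n\ge3$.*

*(a) A seam $H$ of the largest color contains at least $2^{n-2}$ ridges. Each of them lies in a seam of smaller color, and no seam other than $H$ contains two of them.*

*(b) Let $R$ be a mixed ridge. A seam whose color is the smallest or largest among those through $R$ contains a mixed node. Consequently, $C$ has at least two mixed nodes.*

*Proof.* (a) The ridges in $H$ are the facets of $C\cap H$, so Lemma 1(e) gives the count. Any two of them span $H$. The function $\gamma_HF-G$ is nonzero by (E2). It makes $C$ a circuit cone whose seams are those of smaller color. By Lemma 1(b), every ridge lies in one of these.

(b) Let $H\supset R$ have the smallest color $\gamma$ at $R$. On the two-dimensional link $C/R$, the localization of $G-\gamma F$ is concave, nonlinear and zero on the boundary. It is therefore positive inside.

So $G-\gamma F$ is not identically zero on $C\cap H$. It vanishes on the boundary of $C\cap H$, so it is not linear there. Hence a seam of another color cuts $C\cap H$. Its intersection with $H$ is a mixed flat, which contains a mixed node. For the largest color, use $\gamma F-G$.

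Finally, a mixed ridge exists by (a). Two seams through it meet only in its span, which contains no node. ∎

### A.3 Ambiguous cones have many mixed chords

Let $\Gamma$ be the graph whose edges are the mixed chords and whose vertices are their ends. The degree of a ray $v$ is the number of mixed nodes of $C/v$. Write $m(L)$ for the number of nodes on a chord $L$. Let $h$ be the size of a smallest set of vertices meeting all edges of $\Gamma$.

**Lemma 3.** *For an ambiguous cone of dimension $n\ge5$:*

*(a) $h\ge2^{(n-5)/2}$;*

*(b) $m(L)\le2h^{2n-6}$ for every mixed chord $L$.*

*Proof.* By Lemma 2 there is a mixed ridge, hence a mixed extreme ray, and its link has a mixed node. So $\Gamma$ has an edge. Fix a smallest vertex cover $X$.

(a) Some vertex $v$ lies outside $X$, and its degree is at most $h$. Apply Lemma 2 to $C/v$. We obtain a seam $H$, at least $2^{n-3}$ ridges $R$ of the link lying in $H$, and for each $R$ a seam $H_R\ne H$ through $R$ that contains a mixed node of the link.

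On $H$, the forms of the $H_R$ define distinct facets of $(C/v)\cap H$. By (E3), no three of the $H_R$ share a subspace of codimension two.

The link has at most $h$ mixed nodes. So some $N\ge2^{n-3}/h$ of the $H_R$ contain a common mixed chord of $C$, and hence a common mixed node $p$. At least two colors occur at $p$. Choose a seam $H_0\supset p$ whose color is carried by at most half of these $N$ seams. The remaining ones cut $H_0$ in $b\ge N/4$ distinct hyperplanes, since each hyperplane arises at most twice. These hyperplanes are mixed flats through $p$.

We claim that at least $b$ mixed chords pass through $p$. This is clear if $b=1$. Otherwise let $W$ be the intersection of the $b$ hyperplanes. Their arrangement in $H_0/W$ has at least $b$ intersection lines, a classical fact [10]. Indeed, the absolute values of their $b$ forms are linearly independent, even, and linear on each region. So a linear combination of them is determined by one value on each line.

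The preimages of these lines are mixed flats that meet pairwise in $W$. By Lemma 1(d), each contains a chord through $p$ that does not lie in $W$. This proves the claim.

Distinct chords through $p$ have no common end. Therefore $h\ge b\ge2^{n-5}/h$.

(b) Let $\Pi$ be the intersection of two seams of different colors that contain $L$. We first bound the number $\phi$ of facets of $C\cap\Pi$.

Such a facet $T$ is a mixed face of $C$ of codimension three. By Lemma 2(b) applied to $C/T$, it lies in a second mixed flat $\Pi'$ of dimension $n-2$. Then $\Pi\cap\Pi'=\operatorname{span}T$.

The flat $\Pi'$ is spanned by $n-3$ chords through one node. These chords are mixed, so each has an end in $X$. Those ends span a hyperplane $Y$ of $\Pi'$. Now $Y\cap\Pi=Y\cap\operatorname{span}T$ has codimension at most two in $\Pi$, and the form defining $T$ vanishes on it. By (E3), a given $Y$ arises from at most two facets. There are at most $h^{n-3}$ choices of $Y$, so $\phi\le2h^{n-3}$.

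Choose a three-dimensional subspace $M$ with $L\subset M\subseteq\Pi$. The cone $C\cap M$ has at most $\phi$ facets, and so at most $\phi$ extreme rays. Distinct nodes on $L$ are cut out by distinct seams of $C\cap M$, each spanned by two extreme rays. Hence $m(L)\le\binom\phi2\le2h^{2n-6}$. ∎

**Lemma 4.** *A finite simple graph with vertex cover number $h\ge1$ satisfies*

$$s:=\sum_{\text{edges }vw}\frac1{\max(\deg v,\deg w)}\ \ge\ \frac{\sqrt h}2 .$$

*Proof.* The edges at a vertex of maximum degree give $s\ge1$. Put $k=\lceil2s\rceil$, and order the vertices by decreasing degree.

Suppose that the first $k$ vertices have degree at least $k$. The edges from the $i$th of them to later vertices contribute at least $1-(i-1)/k$ to $s$. These contributions total $(k+1)/2>s$, a contradiction.

So fewer than $2s$ vertices have degree at least $k$. Every edge avoiding them contributes more than $1/(2s)$, so there are at most $2s^2$ such edges. Thus $h\le2s+2s^2\le4s^2$. ∎

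### A.4 Two counting bounds

We use the following theorem of Haussler, Littlestone and Warmuth [13]. *If $Y\subseteq\{+,-\}^N$ has VC dimension at most $k$, then at most $k|Y|$ pairs of its elements differ in exactly one coordinate.* Combining it with weights and random coordinates is an idea of Haussler [12].

**Lemma 5.** *Give the facets $\sigma$ of a $k$-dimensional circuit cone weights $\omega(\sigma)\ge0$. For a ridge $R$, let $\omega(R)$ be the smaller weight of its two facets, and let $\mu(R)\ge1$ be the number of seams containing it. Then for every $\epsilon>0$,*

$$\sum_R\big(e\,\mu(R)\big)^{-\epsilon}\,\omega(R)\le\frac k\epsilon\sum_\sigma\omega(\sigma).$$

*Proof.* Each form $\ell_H$ has a constant nonzero sign on the relative interior of each facet. By Lemma 1(a) and (b), the two facets at $R$ differ in sign exactly on the seams containing $R$. The sign vectors have VC dimension at most $k$, because any $k+1$ forms are linearly dependent.

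Keep each seam independently with probability $t$. For a sign vector $y$ on the kept seams, let $N(y)$ be the total weight of the facets with that sign vector.

Suppose that $y$ and $y'$ differ only at $H$. All ridges between their facets lie in $H$, and a facet contains at most one ridge in $H$. These ridges therefore have total weight at most $\min(N(y),N(y'))$. Apply the quoted theorem to each set $\{y:N(y)>a\}$ and integrate over $a>0$. This shows that the ridges lying in exactly one kept seam have total weight at most $k\sum\omega(\sigma)$.

Taking expectations gives

$$\sum_R\mu(R)\,t(1-t)^{\mu(R)-1}\,\omega(R)\le k\sum_\sigma\omega(\sigma).$$

Multiply by $t^{\epsilon-1}$, integrate over $(0,1)$, and use

$$\mu\int_0^1t^\epsilon(1-t)^{\mu-1}dt=\prod_{i=1}^\mu\frac i{i+\epsilon}\ge(e\mu)^{-\epsilon}.\qquad∎$$

The second bound uses the combinatorial intersection cohomology sheaf $\mathcal L$ on the fan of faces of a cone $C$ [4, 6]. Let $A$ be the ring of polynomials on the ambient space, with linear forms in degree one. Let $A_\tau$ be the ring of polynomials on the span of a face $\tau$. The sheaf assigns a graded $A$-module to each subfan. We need three published facts, none of which requires $C$ to be rational.

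- **(I1)** All restriction maps are surjective [5, §2.5].
- **(I2)** The kernel $M_\tau$ of $\mathcal L(\tau)\to\mathcal L(\partial\tau)$ is a free $A_\tau$-module. It has one generator in degree $\dim\tau$, and all its other generators have smaller degree. This is the Poincaré duality between $M_\tau$ and $\mathcal L(\tau)$ [4, §6], together with the fact that $\mathcal L(\tau)$ is one-dimensional in degree zero and vanishes in negative degrees [5, Theorem 2.4].
- **(I3)** $\mathcal L(C)$ is generated in degrees less than $\frac12\dim C$. This follows from Karu's theorem [16]; see [5, Theorem 2.6].

**Lemma 6.** *Let $\mathcal T$ be any family of $q$-dimensional faces of a $2q$-dimensional cone. Let $\mathcal S$ be the set of their $(q-1)$-dimensional faces. Then $|\mathcal T|\le(q+1)|\mathcal S|$.*

*Proof.* Let $\Delta$ be the fan generated by $\mathcal T$, and let $\Delta'=\Delta\setminus\mathcal T$. By (I1), there is an exact sequence

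$$0\to\bigoplus_{T\in\mathcal T}M_T\to\mathcal L(\Delta)\to\mathcal L(\Delta')\to0 .$$

Tensor it over $A$ with $\mathbb R=A/A_{>0}$ and consider degree $q$. The middle term vanishes, since $\mathcal L(\Delta)$ is a quotient of $\mathcal L(C)$ and (I3) applies. The left term has dimension $|\mathcal T|$ by (I2). Hence

$$|\mathcal T|\le\dim\operatorname{Tor}_1^A(\mathcal L(\Delta'),\mathbb R)_q .$$

Removing maximal cones one at a time filters $\mathcal L(\Delta')$ with quotients $M_\tau$, one for each $\tau\in\Delta'$. So the right side is at most $\sum_\tau\dim\operatorname{Tor}_1^A(M_\tau,\mathbb R)_q$.

By the Koszul complex, a free $A_\tau$-generator of degree $a$ contributes to $\operatorname{Tor}_1$ only in degree $a+1$, where it contributes dimension $2q-\dim\tau$. By (I2), generators of degree $q-1$ occur only for $\tau\in\mathcal S$, once each. Each contributes $q+1$. ∎

### A.5 Ambiguous cones have bounded dimension

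**Proposition 7.** *No ambiguous cone has dimension 256 or more.*

*Proof.* Suppose that one does. It has a mixed ridge. Passing to the link of a suitable face of that ridge, we may assume that its dimension is exactly $2q$, with $q=128$. Put $n=q+1=129$ and $\epsilon=1/(40n)$.

Let $\mathcal T$ be the set of mixed faces of dimension $q$, which is nonempty. Let $\mathcal S$ be the set of their $(q-1)$-dimensional faces. For $S\in\mathcal S$, the link $C/S$ is ambiguous of dimension $n$. Define

$$\Lambda(S)=\sum_{L=vw}\frac{(e\,m(L))^{-\epsilon}}{\max(\deg v,\deg w)},$$

where the sum runs over the mixed chords of $C/S$.

*Lower bound.* By Lemma 3, the graph of this link has $h\ge2^{62}$, and $e\,m(L)\le h^{2n}$ for all its edges. So $(e\,m(L))^{-\epsilon}\ge h^{-1/20}$. Lemma 4 then gives

$$\Lambda(S)\ge\tfrac12h^{9/20}\ge2^{26.9}>10^8 . \tag{2}$$

*Upper bound.* Let $\mathcal F$ be the set of mixed flats of $C$ of dimension $n$. For $\Pi\in\mathcal F$, the facets of $C\cap\Pi$ belong to $\mathcal T$, and its ridges belong to $\mathcal S$. For $T\in\mathcal T$, let $d(T)$ be the number of members of $\mathcal F$ that contain $T$. It is positive by Lemma 2(b).

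By Lemma 1(b) and (c), the mixed chords of $C/S$ are exactly the quotients $L=\Pi/\operatorname{span}S$ with $S\subset\Pi\in\mathcal F$. Under this correspondence:

- the ends of $L$ come from the two facets $T,T'$ of $C\cap\Pi$ at the ridge $S$;
- their degrees are $d(T)$ and $d(T')$;
- $m(L)$ is the number of seams of $C\cap\Pi$ that contain $S$.

Apply Lemma 5 to each $C\cap\Pi$ with $\omega(T)=1/d(T)$, and add the results. Then use Lemma 6:

$$\sum_{S\in\mathcal S}\Lambda(S)\le\frac n\epsilon\sum_{\Pi\in\mathcal F}\ \sum_{T\subset\Pi}\frac1{d(T)}=40n^2|\mathcal T|\le40n^3|\mathcal S| .$$

Since $40\cdot129^3=85{,}867{,}560<10^8$, this contradicts (2). ∎

### A.6 From cones to circuits

*Proof of Theorem 1.* By concavity, the closure of the common firing set is the polyhedron $K=\{f\ge0\}=\{\tilde f\ge0\}$. Both circuits vanish on its boundary and are positive in its interior.

On a line contained in $K$, each circuit is concave and nonnegative, hence constant. No unit can switch along such a line, because inhibitory kinks cannot cancel. So the directions of lines in $K$ form the common kernel of $W_1$ and $W_3$, and likewise for $\tilde f$. After factoring out this kernel, $K$ is a polyhedron in $\mathbb R^r$ that contains no line.

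Let $\mathcal H$ be the set of threshold hyperplanes of either circuit that meet the interior of $K$. Choose an affine form $\ell_H$ defining each. On $K$ we can write

$$f=\text{affine}-\sum_{H\in\mathcal H}a_H|\ell_H|,\qquad\tilde f=\text{affine}-\sum_{H\in\mathcal H}\tilde a_H|\ell_H|,$$

with $a_H,\tilde a_H\ge0$ not both zero. As in Lemma 1(a), no $\ell_H$ takes both signs on a proper face of $K$.

*At one vertex.* Let $v$ be a vertex of $K$. The local form of $f+\tilde f$ makes the tangent cone at $v$ a circuit cone of dimension $r$. The local form of $\tilde f$ is a second function vanishing on its boundary, with colors $\tilde a_H/(a_H+\tilde a_H)$.

Suppose that these colors are not all equal. Under (i), this contradicts Proposition 7. Under (ii), Lemma 2(a) gives $2^{r-2}$ distinct seams whose color is less than the largest, and so less than one. Each has $a_H>0$, which contradicts $n_1<2^{r-2}$.

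The colors are therefore equal. By (E1), $\tilde f=c_vf$ on a neighborhood of $v$ in $K$, for some $c_v>0$.

*Across vertices.* Adjacent vertices $v,v'$ lie in a common facet. No hyperplane of $\mathcal H$ cuts this facet, so it lies in a single closed full-dimensional cell of the subdivision of $K$ by $\mathcal H$. Both circuits are affine on that cell, so $c_v=c_{v'}$. The graph of vertices and bounded edges of $K$ is connected. Hence all the $c_v$ equal one constant $c$.

Every $H\in\mathcal H$ contains a vertex of $K$. Indeed, $K\cap H$ has a vertex $x$, which lies on $\partial K$. The smallest face of $K$ containing $x$ lies in $H$, and so equals $\{x\}$.

Comparing kinks near that vertex gives $\tilde a_H=ca_H$. Thus $\tilde f-cf$ is affine on $K$. It vanishes near a vertex, so it vanishes on all of $K$. This proves that $\max(0,\tilde f)=c\max(0,f)$.

*The parameters.* If both circuits are reduced, the equalities $\tilde a_H=ca_H$ match their hidden units bijectively. Matched preactivations define the same hyperplane, so they are proportional. The factor is positive, because both weight rows are nonnegative and nonzero. This gives $P$ and $D$, and equality of the kinks gives $\tilde W_2=cW_2P^{-1}D^{-1}$. The remaining affine terms of $\tilde f$ and $cf$ agree on the open set $\Omega(f)$, so $\tilde W_3=cW_3$ and $\tilde b_2=cb_2$. ∎
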